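# The Price of Repair: Tight Error Amplification Bounds for Box-Projection Layers with Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A repair layer makes the prediction of a neural network feasible, but it can also move the prediction away from the target. We determine the optimal trade-off between this error amplification and depth for *box-projection layers*. These layers combine projections onto the bounds with arbitrary, possibly learned, affine maps that do not depend on the bounds. They include HardNet and SnareNet on linear constraints.

For full row rank constraints with condition number $\kappa$ and input-dependent two-sided bounds, the best dimension-free amplification of an exactly feasible layer of depth $k$ is
$$K_k=\frac{(\kappa+1)^{2k}+(\kappa-1)^{2k}}{(\kappa+1)^{2k}-(\kappa-1)^{2k}}.$$
This is about $\kappa/(2k)$ for $k\ll\kappa$, whereas SnareNet can amplify by $\kappa/(8\sqrt k)$ just to halve the violation. A weighted Peaceman–Rachford layer attains $K_k$. The lower bound holds at any width, and it persists when an oracle that sees the instance selects the weights using $o(m)$ bits, where $m$ is the number of constraints. For linear constraints of arbitrary rank and layers with bounded amplification, the optimal normalized violation is exactly $1/(2k+1)$.

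## 1 Introduction

Neural surrogates for optimization and control are useful only if their outputs satisfy the constraints of the problem. A common design passes the prediction $\hat y$ through a repair layer, which returns a corrected point $\check y$. HardNet [2] repairs full row rank linear constraints in one closed-form step. SnareNet, by Chu, Boukas and Udell [1], iterates a regularized version of that step and covers nonlinear constraints.

A repair layer should meet two requirements. First, it should be shallow, because training differentiates through every step. Second, it should preserve accuracy: if $\hat y$ is close to a feasible target $y^\star$, then $\check y$ should be close to $y^\star$ too.

The results of [1] suggest that these requirements conflict. Their rate for full row rank constraints improves as the regularization $\lambda$ decreases, and $\lambda=0$ is exact in one step. Yet their experiments find much better solutions with larger $\lambda$ and more steps. It is natural to ask whether a better schedule, momentum, or a learned preconditioner could remove the conflict.

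In this paper, we show that in the worst case they cannot, and we compute exactly how much they can gain. Our lower bounds concern layers that read the bounds only through box projections, apart from limited advice (Section 2.1). Our key contributions are:

- **The exact depth–error trade-off.** For full row rank linear constraints, we give an exactly feasible layer of depth $k$ with $\|\check y-y^\star\|\le K_k\|\hat y-y^\star\|$. No exactly feasible box-projection layer has a smaller constant in all dimensions (Theorems 4.1 and 4.3).
- **A lower bound against learned and adaptive weights.** The bound allows arbitrary matrices, arbitrary width and $cm$ bits of advice about the instance, for a small $c>0$ independent of $m$. This order is tight, since $4m$ bits give the Euclidean projection at depth two. The hard instances use bounds that switch equality constraints on and off.
- **The limit of SnareNet's sublinear rate.** Its $O(1/k)$ rate for the squared violation is tight for every schedule. On linear constraints of any rank the rate improves to $1/(2k+1)^2$, and no box-projection layer with bounded amplification does better in all dimensions (Theorem 4.5).

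**Organization.** Section 2 defines the model and reviews the literature. Section 3 exhibits the conflict for SnareNet and connects repair layers to polynomials. Section 4 presents the layers and the theorems, and Section 5 concludes. Proofs are in the appendices.

## 2 Repair Layers and Their Error

We consider constraints $\ell\le Ay\le u$ with $A\in\mathbb R^{m\times n}$. As in [1], the bounds depend on the input, may be infinite, and may coincide. Write $\mathbf B=\{z:\ell\le z\le u\}$ and $\mathcal C=\{y:Ay\in\mathbf B\}$, and assume $\mathcal C\ne\emptyset$. The *correction vector* is $\delta(z)=\mathcal P_{\mathbf B}(z)-z$, where $\mathcal P_{\mathbf B}$ is the projection onto $\mathbf B$. The violation function is $F(y)=\frac12\|\delta(Ay)\|^2$. Unmarked norms are Euclidean.

On these constraints, SnareNet iterates
$$y^{j+1}=y^j+A^\dagger_\lambda\,\delta(Ay^j),\qquad A^\dagger_\lambda=(A^\top A+\lambda I)^{-1}A^\top. \tag{1}$$
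HardNet takes one such step with the pseudoinverse $A^+$ in place of $A^\dagger_\lambda$.

### 2.1 Box-Projection Layers

A *box-projection layer of depth $k$* works in $k$ rounds. In each round it evaluates $\delta$ at finitely many query vectors. Each query is an affine function of $\hat y$ and of the corrections from earlier rounds. The output $\check y$ is an affine function of $\hat y$ and of all corrections. The affine maps may depend on $A$ in any way, but they are fixed before $(\hat y,\ell,u)$ is given.

The class contains HardNet, and it contains SnareNet and HardNet++ [3] with any fixed schedule. It also contains unrolled gradient and Douglas–Rachford iterations for $Ay\in\mathbf B$, the mechanisms behind DC3 [6] and $\Pi$net [7]. Momentum and learned, untied weights are allowed.

**Advice.** A layer with *$b$ bits of advice* is a list of at most $2^b$ layers, together with an arbitrary rule that selects one of them from $(\hat y,\ell,u)$. Early stopping costs $\log_2(k+1)$ bits. Choosing $r$ double-precision parameters by line search or by another network costs $64r$ bits.

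**Performance measures.** Each condition below must hold for all $(\hat y,\ell,u)$ with $\mathcal C\neq\emptyset$.

- A layer is *exact* if $\check y\in\mathcal C$.
- Its *amplification* is the least $K\ge1$ with $\|\check y-y^\star\|\le K\|\hat y-y^\star\|$ for all $y^\star\in\mathcal C$.
- Its *violation ratio* is the least $\varepsilon$ with $\|\delta(A\check y)\|\le\varepsilon\,\sigma_{\max}(A)\operatorname{dist}(\hat y,\mathcal C)$.

### 2.2 Known Guarantees

**Error transfer.** An upper bound on amplification underlies the universal approximation theorem for HardNet [2]. Goertzen, Bae and Azizan [4], extending [5], give an upper bound for HardNet++ that is uniform in the depth under a Polyak–Łojasiewicz condition. The Euclidean projection has amplification 1, but it requires solving a quadratic program [8].

**Splitting methods.** Our layers use Peaceman–Rachford splitting [9]. The parameter choice and the contraction factor $\rho$ in Section 4.1 are those of Giselsson and Boyd [10]. Ergodic $O(1/k)$ rates are known [11, 12]. The tightness examples in [10, 11] concern these particular algorithms. What we add on this side is the choice of output averages and their exact guarantees.

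**Lower bounds.** Chebyshev polynomials and chain instances give the classical lower bounds for first-order methods [13, 14], including the constant $1/(2k+1)$ for linear equations. Arjevani and Shamir [15] use polynomial approximation against oblivious first-order methods. These arguments restrict how a method may use the matrix.

**Key challenges.** A repair layer knows $A$ completely and may invert it. Its hardness must therefore come from the bounds. Learned weights can also be arbitrarily large, and a layer selected by advice needs to work only on the instances assigned to it.

## 3 Polynomial Perspective From Switched Constraints

### 3.1 The Challenge of Ill-Conditioned Constraints

Two variables suffice to exhibit the conflict for SnareNet.

**Example 1.** Fix $k\ge1$ and $\kappa>1$. Let $t=1/(4k)$ and
$$A=\begin{bmatrix}\kappa\sqrt t&\sqrt{1-t}\\-\kappa\sqrt{1-t}&\sqrt t\end{bmatrix},\qquad A^\top A=\operatorname{diag}(\kappa^2,1).$$
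Impose $(Ay)_1\ge1$ and give the second row infinite bounds. Take $y^0=\hat y=0$ and the feasible target $y^\star=(1/(\kappa\sqrt t),0)$.

Run (1) with any parameters $\lambda_j\ge0$, even adaptive ones. With $r_j=1-(Ay^j)_1$, induction gives $0\le r_{j+1}\le r_j\le1$ and
$$y^{j+1}-y^j=r_j\left(\frac{\kappa\sqrt t}{\kappa^2+\lambda_j},\ \frac{\sqrt{1-t}}{1+\lambda_j}\right).$$
The first variable thus contributes at most $kt=1/4$ to $(Ay^k)_1$. If $r_k\le1/2$, the second variable must be at least $1/4$, and so
$$\|y^k-y^\star\|\ge\frac{\kappa}{8\sqrt k}\,\|\hat y-y^\star\|.$$

Now delete the second column of $A$. Then $r_k\ge(1-t)^k\ge3/4$, so the violation ratio is at least $3/(8\sqrt k)$. Hence no schedule improves the order $F(y^k)=O(1/k)$ in [1, Theorem 4.2].

### 3.2 Polynomial Perspective for Box-Projection Layers

To handle arbitrary weights, we let the input decide which constraints are present. For $a\in\{0,1\}^m$, the *switched instance* $a$ has $\hat y=0$ and
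$$[\ell_i,u_i]=\begin{cases}\{1\},&a_i=1,\\ \mathbb R,&a_i=0,\end{cases}\qquad\text{so that}\qquad \delta(z)_i=a_i(1-z_i). \tag{2}$$
Each round raises the degree in $a$ by at most one. Therefore **the output of a depth-$k$ layer without advice is a polynomial map of total degree at most $k$ in $a$.**

The same observation starts the polynomial method for quantum queries [18]. It lets us use symmetrization [16] and Markov's inequality in the manner of Nisan and Szegedy [17].

Advice requires a direct product statement, which we prove in Lemma B.3. Direct product theorems for the polynomial method exist in query complexity [19], where the polynomials are bounded on the whole cube. Ours are not bounded, and we use the abundance of combinatorial boxes in dense sets [20] instead.

## 4 Optimal Repair: Design and Analysis

For $\kappa>1$ and $k\ge1$, define
$$\rho=\frac{\kappa-1}{\kappa+1},\qquad \tau=\log\frac1\rho,\qquad K_k=\frac{1+\rho^{2k}}{1-\rho^{2k}}=\coth(k\tau).$$

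### 4.1 Repair Layer: Averaged Reflections

Let $A$ have full row rank and condition number $\kappa=\sigma_{\max}/\sigma_{\min}>1$. Set $\lambda=\sigma_{\min}\sigma_{\max}$ and $w^1=A\hat y$. For $j=1,\dots,k$, compute
$$z^j=\mathcal P_{\mathbf B}(w^j),\qquad q^j=2z^j-w^j,\qquad w^{j+1}=2A\big(\hat y+A^\dagger_\lambda(q^j-A\hat y)\big)-q^j. \tag{3}$$
The output pulls back a weighted average of the points $z^j$:
$$\check y=\hat y+A^+\Big(\sum_{j=1}^k\alpha_jz^j-A\hat y\Big),\qquad \alpha_j=\frac{(1-\rho^2)\rho^{2(k-j)}}{1-\rho^{2k}}. \tag{4}$$

**Theorem 4.1 (Amplification for Full Row Rank Linear Constraints).** *The layer (3)–(4) is exact and has amplification at most $K_k$.*

For $k=1$ the layer is HardNet, and $K_1=(\kappa+\kappa^{-1})/2$ is the Kantorovich constant. At $\kappa=1000$, this is about 500. The layer (3)–(4) is then exact with amplification at most 2 at depth 275. By Example 1, SnareNet needs more than 3900 steps to halve the violation at that amplification.

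The guarantee carries over to non-convex constraints to first order.

**Corollary 4.2 (Nonlinear Constraints).** *Let $g$ have an $L$-Lipschitz Jacobian. Suppose $J=J_g(\hat y)$ has full row rank and condition number $\kappa>1$. Apply (3)–(4) to the linearized constraint $g(\hat y)+J(y-\hat y)\in\mathbf B$. If $g(y^\star)\in\mathbf B$ and $r=\|\hat y-y^\star\|$, then*
$$\|\check y-y^\star\|\le K_kr+\frac{(K_k+1)L}{2\sigma_{\min}(J)}\,r^2,\qquad \|\delta(g(\check y))\|\le\frac L2\|\check y-\hat y\|^2.$$

### 4.2 Analysis through the Lens of Polynomial Degree

Our main theorem shows that $K_k$ cannot be improved.

**Theorem 4.3 (Lower Bound for Arbitrary Weights).** *Fix $\kappa>1$ and $k\ge1$.*

*(a) For every $m\ge2$, there is an $m\times m$ matrix with condition number $\kappa$ on which every exact box-projection layer of depth $k$ without advice has amplification $K$ satisfying*
$$K^2-1\ge\Big(1-\frac{2k^2}{m}\Big)(K_k^2-1).$$

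*(b) For every $K<K_k$, there is $c=c(k,\kappa,K)>0$ with the following property. For arbitrarily large $m$, there is an $m\times m$ matrix with condition number $\kappa$ on which every exact box-projection layer of depth $k$ with $cm$ bits of advice has amplification greater than $K$.*

*(c) For every full row rank $A$, a box-projection layer of depth 2 with $4m$ bits of advice computes the Euclidean projection onto $\mathcal C$.*

A small feasibility tolerance does not avoid the bound. Suppose a layer has depth $k-1$, amplification $K$ and violation ratio $\varepsilon$. Appending one HardNet step moves its output by at most $\kappa\varepsilon\operatorname{dist}(\hat y,\mathcal C)$ and makes it exact. So (a) and (b) apply to $K+\kappa\varepsilon$.

Theorem 4.3 uses equality constraints and finite advice. Both restrictions can be dropped for preconditioners of SnareNet's type. Call a method *spectral* if it queries $\delta$ at points $Ay$, and if each such $y$ and the output lie in
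$$\hat y+\operatorname{span}\{\phi(A^\top A)A^\top\delta(w):\ \phi\text{ any function},\ w\text{ queried in an earlier round}\}.$$
The coefficients may be arbitrary real functions of the instance.

**Proposition 4.4 (One-Sided Constraints).** *For every $K<K_k$, there are a square matrix of size $2k+2$ with condition number $\kappa$, an instance with $u=+\infty$, and a point $y^\star\in\mathcal C$ with the following property. Every feasible output of a $k$-round spectral method satisfies $\|\check y-y^\star\|>K\|\hat y-y^\star\|$.*

### 4.3 Linear Constraints of Arbitrary Rank

Let $A\neq0$ be arbitrary and $\sigma=\sigma_{\max}(A)$. Starting from $y^0=\hat y$ and $w^1=A\hat y$, compute
$$y^j=y^{j-1}+\frac{2}{\sigma^2}A^\top\delta(w^j),\qquad w^{j+1}=2Ay^j-w^j-2\delta(w^j),\qquad \check y=\frac{y^0+2\sum_{j=1}^ky^j}{2k+1}. \tag{5}$$

**Theorem 4.5 (Optimal Violation for Linear Constraints).** *Fix $k\ge1$.*

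*(a) The layer (5) has amplification 1 and violation ratio at most $1/(2k+1)$. Thus*
$$F(\check y)\le\frac{\sigma^2\operatorname{dist}(\hat y,\mathcal C)^2}{2(2k+1)^2}.$$

*(b) On the all-ones matrix in $\mathbb R^{m\times1}$, every box-projection layer of depth $k$ with finite amplification and no advice has violation ratio $\varepsilon$ satisfying $\varepsilon^2\ge(2k+1)^{-2}-1/(2m)$.*

*(c) For every $0\le\varepsilon<1/(2k+1)$ and $1\le K<\infty$, there is $c>0$ with the following property. For arbitrarily large $m$, there is a matrix with $m$ rows on which no box-projection layer of depth $k$ with $cm$ bits of advice has both violation ratio at most $\varepsilon$ and amplification at most $K$.*

### 4.4 Computational Remarks

A round of (3) uses the same regularized solve as a SnareNet step, and one factorization serves all rounds. The output (4) needs one more solve, and the parameters need the extreme singular values of $A$. The layer (5) solves no linear system. Without a rank assumption, preconditioning therefore cannot improve the worst-case violation ratio.

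The infinite bounds in (2) are a convenience. For a given layer the proofs involve finitely many vectors, so sufficiently large finite bounds work as well. The constant $c$ in our proofs is very small, and the statements about advice should be read asymptotically.

Theorem 4.3 does not cover layers that solve a quadratic program [8]. It also does not constrain layers that select rows separately for each instance, such as Screened HardNet++ [4], which can use $m$ bits per round. Part (b) shows that a box-projection layer needs a linear number of bits to beat $K_k$ by a fixed margin.

## 5 Conclusion

For full row rank linear constraints, the optimal dimension-free amplification of an exact box-projection layer of depth $k$ is $\coth(k\tau)$. Learned weights, extra width and sublinear advice do not improve it. Constant amplification therefore takes depth of order $\kappa$, compared with at least order $\kappa^2$ for SnareNet. These are worst-case statements about the forward pass. We have run no experiments, and the effect of the new layers on training remains open.

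## References

1. Y.-C. Chu, A. Boukas, M. Udell. SnareNet: Flexible repair layers for neural networks with hard constraints. arXiv:2602.09317, 2026.
2. Y. Min, N. Azizan. HardNet: Hard-constrained neural networks with universal approximation guarantees. arXiv:2410.10807.
3. A. Goertzen, K. Alim, Y. Min, N. Azizan. HardNet++: Nonlinear constraint enforcement in neural networks. arXiv:2604.19669, 2026.
4. A. Goertzen, J. Bae, N. Azizan. Scaling up nonlinear constraint enforcement in neural networks via adaptive screening. arXiv:2611.41793, 2026.
5. J. Bae, N. Azizan. When does constraint enforcement preserve expressivity? Preprint, 2026, as described in [4].
6. P. Donti, D. Rolnick, J. Z. Kolter. DC3: A learning method for optimization with hard constraints. ICLR, 2021.
7. P. Grontas et al. Pinet: Optimizing hard-constrained neural networks with orthogonal projection layers. Preprint, 2025.
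8. B. Amos, J. Z. Kolter. OptNet: Differentiable optimization as a layer in neural networks. ICML, 2017.
9. P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal., 1979.
10. P. Giselsson, S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. arXiv:1410.8479.
11. D. Davis, W. Yin. Convergence rate analysis of several splitting schemes. arXiv:1406.4834.
12. K. Chen, D. Sun, Y. Yuan, G. Zhang, X. Zhao. Peaceman–Rachford splitting method converges ergodically for solving convex optimization problems. arXiv:2501.07807.
13. A. Nemirovsky. Information-based complexity of linear operator equations. J. Complexity, 1992.
14. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
15. Y. Arjevani, O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. ICML, 2016.
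16. M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.
17. N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Comput. Complexity, 1994.
18. R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. J. ACM, 2001.
19. A. Sherstov. Strong direct product theorems for quantum communication and query complexity. SIAM J. Comput., 2012.
20. P. Erdős. On extremal problems of graphs and generalized graphs. Israel J. Math., 1964.

## A Analysis of the Reflection Layers

### A.1 Proof of Theorem 4.1

Translate so that $\hat y=0$, and write $K=K_k>1$ and $G=AA^\top$. Then $w^1=0$ and $w^{j+1}=Cq^j$, where
$$C=(G-\lambda I)(G+\lambda I)^{-1}.$$
The matrix $C$ is symmetric, with eigenvalues in $[-\rho,\rho]$.

Put $d^j=z^j-w^j$, so that $q^j=z^j+d^j$. The weights $\alpha_j$ sum to one, and a bar denotes the corresponding average. By convexity $A\check y=\bar z\in\mathbf B$, so the layer is exact.

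**Summing the projection inequalities.** For every $z\in\mathbf B$ we have $\langle d^j,z-z^j\rangle\ge0$. Hence
$$4\langle d^j,z\rangle\ge4\langle d^j,z^j\rangle=\|q^j\|^2-\|w^j\|^2.$$
Set $\Gamma_j=I-\rho^{-2}C^2\succeq0$ for $j<k$, and $\Gamma_k=I$. Since $\alpha_{j+1}=\rho^{-2}\alpha_j$, averaging gives
$$4\langle\bar d,z\rangle\ge\sum_j\alpha_j\langle q^j,\Gamma_jq^j\rangle. \tag{6}$$

**Passing to the averages.** Define
$$v=\sum_j\alpha_j\Gamma_jq^j=\bar q-C\bar w=(I-C)\bar z+(I+C)\bar d.$$
We have $\alpha_k=(1-\rho^2)/(1-\rho^{2k})$ and $1-\alpha_k\le\rho^2/(1-\rho^{2k})$. Therefore
$$\sum_j\alpha_j\Gamma_j\preceq\frac{I-C^2}{1-\rho^{2k}}=\frac{K+1}{2}(I-C^2).$$
Apply Cauchy–Schwarz in each coordinate of an eigenbasis of $C$, and then use (6):
$$\langle v,(I-C^2)^{-1}v\rangle\le\frac{K+1}{2}\sum_j\alpha_j\langle q^j,\Gamma_jq^j\rangle\le2(K+1)\langle\bar d,z\rangle.$$
Let $e=A^\top\bar d/\lambda$. Since $(I-C)(I+C)^{-1}=\lambda G^{-1}$, the left side equals
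$$\lambda\,\bar z^\top G^{-1}\bar z+2\bar z^\top\bar d+\lambda^{-1}\bar d^\top G\bar d=\lambda\|\check y+e\|^2.$$
Taking $z=Ay$, we obtain
$$S(y):=2(K+1)\langle e,y\rangle-\|\check y+e\|^2\ge0\qquad\text{for all }y\in\mathcal C.$$

**Completing the square.** Expanding both sides verifies the identity
$$K^2\|y^\star\|^2-\|\check y-y^\star\|^2=\frac{K\,S(y^\star)}{K+1}+\frac{K\,S(\check y)}{K^2-1}+\frac{\|(K^2-1)y^\star+\check y-Ke\|^2}{K^2-1}.$$
Both $y^\star$ and $\check y$ lie in $\mathcal C$, so the right side is nonnegative. ∎

### A.2 Proof of Corollary 4.2

The point $y'=y^\star+J^+\big(g(y^\star)-g(\hat y)-J(y^\star-\hat y)\big)$ satisfies the linearized constraint. Taylor's theorem gives $\|y'-y^\star\|\le\Delta:=Lr^2/(2\sigma_{\min}(J))$. Theorem 4.1 with target $y'$ then gives $\|\check y-y^\star\|\le K_k(r+\Delta)+\Delta$. The second claim follows from Taylor's theorem at $\check y$, because $g(\hat y)+J(\check y-\hat y)\in\mathbf B$. ∎

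### A.3 Proof of Theorem 4.5(a)

Rescale and translate so that $\sigma=1$ and $\hat y=0$. Append the rows of $(I-A^\top A)^{1/2}$ to $A$, with infinite bounds. This changes neither $\mathcal C$, nor the violation, nor the iterates $y^j$. So we may assume $A^\top A=I$.

Let $z^j=\mathcal P_{\mathbf B}(w^j)$ and $q^j=2z^j-w^j$. Induction, starting from $A^\top w^1=y^0$, gives
$$y^j=A^\top q^j=A^\top w^{j+1},\qquad w^{j+1}=(2AA^\top-I)q^j.$$
The maps $2\mathcal P_{\mathbf B}-I$ and $2AA^\top-I$ are nonexpansive and fix $Ay^\star$ for each $y^\star\in\mathcal C$. Hence
$$\|y^j-y^\star\|\le\|w^{j+1}-Ay^\star\|\le\|y^\star\|.$$
By convexity of the norm, the amplification is 1.

Summing the identities $2Ay^j=2z^j+w^{j+1}-w^j$ yields
$$A\check y-\frac{Ay^\star+2\sum_jz^j}{2k+1}=\frac{w^{k+1}-Ay^\star}{2k+1}.$$
The subtracted point lies in $\mathbf B$. Thus $\|\delta(A\check y)\|\le\|y^\star\|/(2k+1)$ for every $y^\star\in\mathcal C$. ∎

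## B Lower Bounds

We use two classical facts.

- **Symmetrization** [16]. Let $p$ be a polynomial of degree at most $k$ on $\{0,1\}^s$. There is a univariate polynomial of degree at most $k$ whose value at each $t\in\{0,1/s,\dots,1\}$ is the average of $p$ over the strings with $|a|=ts$ ones.
- **Markov's inequality.** If $W$ has degree at most $d$ and $0\le W\le W^*$ on $[0,1]$, then $|W'|\le d^2W^*$ on $[0,1]$.

Every point of $[0,1]$ is within $1/(2s)$ of the grid. For $W\ge0$ and $W^*=\max_{[0,1]}W$, Markov's inequality therefore gives
$$\max_{0\le i\le s}W(i/s)\ge\Big(1-\frac{d^2}{2s}\Big)W^*. \tag{7}$$

### B.1 Analytical Properties of Low-Degree Maps

Lemma B.1 converts amplification into a norm bound. Lemma B.2 treats one polynomial map, and Lemma B.3 passes to exponentially long lists.

**Lemma B.1 (Affine feasible sets).** *Let $\mathcal C$ be an affine subspace, $\check y\in\mathcal C$ and $K\ge1$. If $\|\check y-y^\star\|\le K\|y^\star\|$ for all $y^\star\in\mathcal C$, then $\|\check y\|\le K\operatorname{dist}(0,\mathcal C)$.*

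*Proof.* Let $y_0$ be the point of least norm in $\mathcal C$. Write $D=\|y_0\|$ and $\check y=y_0+v$, where $v\perp y_0$. If $D=0$, take $y^\star=0$. If $v=0$, the claim is immediate. Otherwise take $y^\star=y_0-D^2v/\|v\|^2$. Then $\|\check y-y^\star\|=\|\check y\|^2/\|v\|$ and $\|y^\star\|=D\|\check y\|/\|v\|$, whose ratio is $\|\check y\|/D$. ∎

For $s\ge2$, let
$$A_s=I+\frac{\kappa-1}{s}\mathbf 1\mathbf 1^\top\in\mathbb R^{s\times s}.$$
Its singular values are $1$ and $\kappa$. Let $\mathcal C_a$ be the feasible set of its switched instance $a$, and let $D_a=\operatorname{dist}(0,\mathcal C_a)$.

**Lemma B.2 (One polynomial map).** *Let $K\ge1$. Suppose $p:\{0,1\}^s\to\mathbb R^s$ has degree at most $k$, with $p(a)\in\mathcal C_a$ and $\|p(a)\|\le KD_a$ for all $a$. Then $K^2-1\ge(1-2k^2/s)(K_k^2-1)$.*

*Proof.* Put $t=|a|/s$ and $h(t)=1+(\kappa^2-1)t$. The Gram matrix of the rows selected by $a$ has eigenvector $\mathbf 1$ with eigenvalue $h(t)$. Hence $D_a^2=st/h(t)$.

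Let $\mu(a)$ and $V(a)$ be the mean and the variance of the entries of $A_sp(a)$. Then $\|p(a)\|^2/s=\mu^2/\kappa^2+V$. The entries selected by $a$ equal 1, so for $0<t<1$ we have $V\ge t(1-\mu)^2/(1-t)$. Thus
$$K^2\ge\frac{h(t)}{t}\left(\frac{\mu^2}{\kappa^2}+\frac{t(1-\mu)^2}{1-t}\right)=1+\frac{(h(t)\mu-\kappa^2t)^2}{\kappa^2t(1-t)}.$$
Equivalently,
$$|h(t)\mu(a)-\kappa^2t|\le\kappa\sqrt{(K^2-1)\,t(1-t)}. \tag{8}$$
This also holds at $t=0$, where $p(a)=0$, and at $t=1$, where $\mu(a)=1$.

Symmetrize $\mu$ to obtain a polynomial $M(t)$ of degree at most $k$. It satisfies (8) on the grid, so we can write
$$h(t)M(t)-\kappa^2t=2\kappa\,t(1-t)\,Q(1-2t),\qquad \deg Q\le k-1. \tag{9}$$
Let $\xi=1-2t$ and $W(t)=(1-\xi^2)Q(\xi)^2$. By (8), $W\le K^2-1$ on the grid. By (7) with $d=2k$, it remains to prove $W^*\ge K_k^2-1$.

At the root $t=-1/(\kappa^2-1)$ of $h$, we have $\xi=\cosh\tau$. There (9) gives
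$$|Q(\cosh\tau)|=\frac{\kappa^2-1}{2\kappa}=\frac1{\sinh\tau}.$$
Consider the nodes $\xi_j=\cos\frac{(2j-1)\pi}{2k}$ for $j=1,\dots,k$. The Chebyshev polynomial of the second kind satisfies $U_{k-1}(\xi_j)=(-1)^{j-1}(1-\xi_j^2)^{-1/2}$. Hence $|Q(\xi_j)|\le\sqrt{W^*}\,|U_{k-1}(\xi_j)|$.

The $j$-th Lagrange basis polynomial for these nodes also has sign $(-1)^{j-1}$ on $(1,\infty)$. Interpolating $Q$ and $U_{k-1}$ therefore gives
$$\frac1{\sinh\tau}=|Q(\cosh\tau)|\le\sqrt{W^*}\,U_{k-1}(\cosh\tau)=\sqrt{W^*}\,\frac{\sinh k\tau}{\sinh\tau}.$$
So $W^*\ge1/\sinh^2k\tau=K_k^2-1$. ∎

**Lemma B.3 (Lists of polynomial maps).** *For each $a\in\{0,1\}^s$, let $f_a:\mathbb R^r\to[0,\infty]$ be convex with compact sublevel sets, and let $\beta_a\ge0$. Suppose that no map $p:\{0,1\}^s\to\mathbb R^r$ of degree at most $k$ satisfies $f_a(p(a))\le\beta_a$ for all $a$.*

*Then there is $c>0$ such that the following holds for all large $N$. For every list of at most $2^{cN}$ maps $P=(P_1,\dots,P_N):(\{0,1\}^s)^N\to(\mathbb R^r)^N$ of total degree at most $k$, there is a point $\mathbf a=(a^1,\dots,a^N)$ at which every listed map satisfies*
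$$\sum_jf_{a^j}(P_j(\mathbf a))>\sum_j\beta_{a^j}.$$

*Proof.* **A hard distribution for one block.** Let $\mathcal K$ be the set of real vectors $(v_a)$ for which some $p$ of degree at most $k$ has $f_a(p(a))\le v_a$ for all $a$. This set is convex, upward closed and contained in the nonnegative orthant. It is closed because the sublevel sets are compact, and it does not contain $\beta$.

Strict separation gives a probability vector $\pi$ and a number $\gamma>\bar\beta:=\sum_a\pi_a\beta_a$ with $\langle\pi,v\rangle\ge\gamma$ on $\mathcal K$. (If $\mathcal K$ is empty, any $\pi$ works.) After adding a small constant to each entry and renormalizing, we may assume $\pi_{\min}:=\min_a\pi_a>0$. With $T=\gamma/\pi_{\min}$, every $p$ of degree at most $k$ satisfies
$$\sum_a\pi_a\min\{f_a(p(a)),T\}\ge\gamma, \tag{10}$$
because a single truncated term already contributes at least $\gamma$.

Now take a list of $L$ maps for which no point $\mathbf a$ as in the conclusion exists. Color each $\mathbf a$ by a listed map $P$ whose total cost at $\mathbf a$ is at most $\sum_j\beta_{a^j}$. Using that map, set $\phi_j(\mathbf a)=\min\{f_{a^j}(P_j(\mathbf a)),T\}$. We show that $L$ is exponentially large.

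**A random box.** Independently for each block $j$, draw two strings $a^{j,0},a^{j,1}\in\{0,1\}^s$ as follows.

- With probability $\pi_{\min}$, the block is *free*, and the two strings are independent and uniform.
- Otherwise the strings are equal, and they take the value $a$ with probability $(\pi_a-2^{-s}\pi_{\min})/(1-\pi_{\min})$.

For $\omega\in\{0,1\}^s$, define the *corner* $\mathbf a(\omega)$ by $a^j_i(\omega)=a_i^{j,\omega_i}$. Let $J$ be the set of blocks whose two strings differ in every position, and put $\eta=4^{-s}\pi_{\min}$. For fixed $\omega$, the pairs $(a^j(\omega),\mathbf 1_{j\in J})$ are independent across $j$, with
$$\Pr[a^j(\omega)=a]=\pi_a,\qquad \Pr[a^j(\omega)=a,\ j\in J]=\eta. \tag{11}$$
Let $\mathcal E$ be the event that all $2^s$ corners have the same color.

**Lower bound on $\Pr[\mathcal E]$.** Condition on the set of free blocks and on the strings of the other blocks. The $2s$ vectors $X_i^b=(a_i^{j,b})_{j\le N}$ are then independent, and $X_i^0$ and $X_i^1$ have the same law. The corner $\mathbf a(\omega)$ is $(X_1^{\omega_1},\dots,X_s^{\omega_s})$. For any set $Y$, applying Cauchy–Schwarz once for each $i$ gives the box inequality
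$$\Pr[\mathbf a(\omega)\in Y\text{ for all }\omega]\ge\Pr[\mathbf a(0)\in Y]^{2^s}.$$
Take $Y$ to be the most likely color class and remove the conditioning. This gives $\Pr[\mathcal E]\ge L^{-2^s}$.

**Upper bound on $\Pr[\mathcal E]$.** On $\mathcal E$, one map $P$ serves all corners. Every coordinate of $\mathbf a(\omega)$ is affine in $\omega$. For $j\in J$, the map $\omega\mapsto a^j(\omega)$ is a bijection that complements some of the bits. Hence $P_j(\mathbf a(\omega))$ is a polynomial of degree at most $k$ in $a^j(\omega)$, and (10) applies to it. Summing over $j\in J$ shows that $\mathcal E$ implies
$$\sum_\omega Z_\omega\ge\gamma|J|,\qquad Z_\omega:=\sum_{j\in J}\pi_{a^j(\omega)}\,\phi_j(\mathbf a(\omega)). \tag{12}$$

We bound the unconditional probability of (12). Fix $\omega$ and condition on $\mathbf a(\omega)$, which fixes every $\phi_j(\mathbf a(\omega))$. By (11), the events $j\in J$ are independent, with probabilities $\eta/\pi_{a^j(\omega)}$. So $Z_\omega$ is a sum of $N$ independent terms in $[0,T]$, with conditional mean
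$$\eta\sum_j\phi_j(\mathbf a(\omega))\le\eta\sum_j\beta_{a^j(\omega)}.$$
The right side is itself a sum of bounded independent terms, with mean $\eta N\bar\beta$. Also, $|J|$ is binomial with mean $2^s\eta N$.

Let $\gamma'=(\bar\beta+\gamma)/2$. Apply Hoeffding's inequality twice for each $\omega$ and once to $|J|$. Except with probability at most $(2^{s+1}+1)e^{-c_1N}$, we obtain
$$Z_\omega<\eta N\gamma'\ \text{ for all }\omega,\qquad \gamma|J|>2^s\eta N\gamma'.$$
Here $c_1>0$ depends neither on $N$ nor on the list. These inequalities contradict (12). Therefore
$$L^{-2^s}\le\Pr[\mathcal E]\le(2^{s+1}+1)e^{-c_1N},$$
and so $L>2^{cN}$ for $c=c_1/2^{s}$ and all large $N$. ∎

### B.2 Proof of Theorem 4.3

**(a)** Take $A=A_m$, and assume the amplification $K$ is finite. By Section 3.2, the output on the switched instances is a map $p$ of degree at most $k$. Exactness gives $p(a)\in\mathcal C_a$, and Lemma B.1 gives $\|p(a)\|\le KD_a$. Now apply Lemma B.2.

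**(b)** We may assume $K\ge1$. Choose $s$ with $K^2-1<(1-2k^2/s)(K_k^2-1)$. Let $f_a(y)=\|y\|^2$ on $\mathcal C_a$ and $f_a=\infty$ elsewhere, and let $\beta_a=K^2D_a^2$. Lemma B.2 verifies the hypothesis of Lemma B.3. Call the resulting constant $c'$.

Let $A$ be block diagonal with $N$ copies of $A_s$, so that $m=sN$. On the switched instances, a layer with $c'N$ bits of advice gives a list of at most $2^{c'N}$ maps of degree at most $k$. Suppose the layer is exact with amplification at most $K$. By Lemma B.1, at every $\mathbf a$ the selected map satisfies
$$\sum_jf_{a^j}(P_j(\mathbf a))=\|\check y\|^2\le K^2\sum_jD_{a^j}^2.$$
For large $N$, this contradicts Lemma B.3. Take $c=c'/s$.

**(c)** Let $y^\star$ be the projection of $\hat y$ onto $\mathcal C$, and let $d=\delta(A\hat y)$. Define $v_i=1$ if $(Ay^\star)_i=u_i$. Among the remaining indices, set $v_i=-1$ if $(Ay^\star)_i=\ell_i$, and $v_i=0$ otherwise. The advice is the pair $(\operatorname{sign}d,v)$, which takes at most $9^m\le2^{4m}$ values.

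The first round computes $d$. Given the advice, $\|d\|_1$ is linear in $d$, so the second round may query $w=A\hat y+\kappa\|d\|_1v$. Since $\hat y+A^+d$ is feasible,
$$\|A(y^\star-\hat y)\|\le\sigma_{\max}\|A^+d\|\le\kappa\|d\|_1.$$
Hence $\mathcal P_{\mathbf B}(w)$ agrees with $Ay^\star$ on the support $I$ of $v$. By the optimality conditions, $y^\star-\hat y$ lies in the row space of $A_I$. Therefore $y^\star=\hat y+A_I^+(\mathcal P_{\mathbf B}(w)-A\hat y)_I$, which is an admissible output. ∎

### B.3 Proof of Proposition 4.4

We build a chain instance in the spirit of [14]. Group the variables into pairs $(y_l',y_l'')$ for $l=1,\dots,k+1$, and use the coordinates
$$\xi_l=\frac{\kappa y_l'+y_l''}{\sqrt2},\qquad \zeta_l=\frac{\kappa y_l'-y_l''}{\sqrt2}.$$
Let $\psi_l=\pi/4$ for $l<k$, and let $\psi_k=\psi>0$ be small. The constraints are
$$\xi_1\ge1,\qquad \xi_{l+1}\cos\psi_l-\zeta_l\sin\psi_l\ge0\quad(1\le l\le k).$$
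Complete $A$ with the rows $\xi_{l+1}\sin\psi_l+\zeta_l\cos\psi_l$ and $\zeta_{k+1}$, and give these infinite bounds. The rows are orthonormal in the coordinates $(\xi,\zeta)$, so $A^\top A=\operatorname{diag}(\kappa^2,1,\dots,\kappa^2,1)$. Take $\hat y=0$.

Let $V_j$ be the space of vectors supported on the first $j$ pairs. Every $\phi(A^\top A)$ preserves $V_j$, and $y\in V_{j-1}$ implies $A^\top\delta(Ay)\in V_j$. So the output lies in $V_k$. If it is feasible, then
$$\xi_1\ge1,\qquad \xi_{l+1}\ge\zeta_l\quad(l<k),\qquad \zeta_k\le0. \tag{13}$$

Define $e\in V_k$ by $(\xi_l,\zeta_l)=(\sinh((l-1)\tau),\sinh(l\tau))$ for $l\le k$. Since $\tanh(\tau/2)=1/\kappa$, the hyperbolic addition formulas give, for every $y$,
$$\kappa\langle e,y\rangle=\sum_{l=1}^k\big(\zeta_l(y)\cosh(l\tau)-\xi_l(y)\cosh((l-1)\tau)\big). \tag{14}$$
The same identity holds with $\sinh$ and $\cosh$ exchanged in both $e$ and (14).

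Define $y^\star$ by $(\xi_l,\zeta_l)=(\cosh((l-1)\tau),\cosh(l\tau))$ for $l\le k$, and $(\xi_{k+1},\zeta_{k+1})=(\tan\psi\cosh k\tau,\,0)$. This point is feasible. By (13) and (14),
$$\kappa\langle e,\check y\rangle\le-1,\qquad \kappa\langle e,y^\star\rangle=\cosh^2k\tau-1,\qquad \kappa\|e\|^2=\sinh k\tau\cosh k\tau.$$
The exchanged identity gives $\kappa\|y^\star\|^2\to\sinh k\tau\cosh k\tau$ as $\psi\to0$. By Cauchy–Schwarz,
$$\frac{\|\check y-y^\star\|}{\|y^\star\|}\ge\frac{\cosh^2k\tau}{\kappa\|e\|\,\|y^\star\|}.$$
The right side does not depend on the method, and it tends to $\coth k\tau=K_k$ as $\psi\to0$. ∎

### B.4 Proof of Theorem 4.5(b) and (c)

We first prove a scalar claim. Suppose $p:\{0,1\}^s\to\mathbb R$ has degree at most $k$, with $p(0)=0$ and $\frac{|a|}{s}(1-p(a))^2\le\theta$ for all $a$. Then
$$\theta\ge\theta_s:=\frac1{(2k+1)^2}-\frac1{2s}. \tag{15}$$
To see this, symmetrize $1-p$ to obtain $R(t)$, and set $W(t)=tR(t)^2$. Then $W$ has degree at most $2k+1$, and $W\le\theta$ on the grid by Jensen's inequality. Since $W'(0)=1$, Markov's inequality gives $W^*\ge(2k+1)^{-2}$. If $\theta_s>0$, then (7) yields (15). Otherwise (15) is trivial.

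**(b)** Take $s=m$ and let $p(a)$ be the output on the switched instance $a$. Finite amplification forces $p(0)=0$. For $a\neq0$, the feasible set is $\{1\}$ and the squared violation is $|a|(1-p(a))^2$. Since $\sigma^2=m$, (15) applies with $\theta=\varepsilon^2$.

**(c)** Choose $s$ and then $\nu>0$ so that $\theta:=\varepsilon^2+\nu(K+1)^2<\theta_s$. Let
$$f_a(y)=\frac{|a|}{s}(1-y)^2+\nu y^2,\qquad \beta_a=\theta\cdot\mathbf 1_{a\ne0}.$$
A map with $f_a(p(a))\le\beta_a$ for all $a$ has $p(0)=0$, so by (15) its degree exceeds $k$. Thus Lemma B.3 applies, with some constant $c'$.

Let $A$ be block diagonal with $N$ copies of the all-ones column in $\mathbb R^s$. Then $m=sN$ and $\sigma^2=s$. On the switched instance $\mathbf a$, the distance $D=\operatorname{dist}(0,\mathcal C)$ satisfies $D^2=|\{j:a^j\ne0\}|$.

A layer with violation ratio at most $\varepsilon$ and amplification at most $K$ has $\|\delta(A\check y)\|^2\le s\varepsilon^2D^2$ and $\|\check y\|\le(K+1)D$. Hence, at every $\mathbf a$,
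$$\sum_jf_{a^j}(\check y_j)\le\theta D^2=\sum_j\beta_{a^j}.$$
By Lemma B.3, for large $N$ such a layer needs more than $c'N=(c'/s)m$ bits of advice. ∎
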